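# On total variation credible balls and the Durst–Dudley–Borisov condition

Claude

*Autonomous unpublished manuscript*

**Abstract**: On a countable space, the Bernstein–von Mises theorem in total variation for the Dirichlet process requires the ordered masses of the true law to satisfy $\sum_j\sqrt{p_{(j)}}<\infty$. We determine the asymptotic frequentist coverage of total variation credible balls without any tail assumption. It never exceeds the nominal level, and equals it if and only if $j^2p_{(j)}\to0$. A corrected radius is always asymptotically valid, and it matches the oracle radius to within $o(n^{-1/2})$ when $j^2p_{(j)}=o(\log j)$. No procedure, Bayesian or not, achieves this under $j^2p_{(j)}=O(\log j)$. The same results hold for Efron's bootstrap.

## 1 Introduction

Throughout, $\mathfrak X$ is an infinite countable set. For probability measures $P,Q$ on $\mathfrak X$ we write
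$$p_y:=P(\{y\}),\qquad q_y:=Q(\{y\}),\qquad \|P-Q\|:=\sup_{S\subset\mathfrak X}|P(S)-Q(S)|=\frac12\sum_y|p_y-q_y|,$$
and $p_{(1)}\ge p_{(2)}\ge\cdots$ are the masses of $P$ in decreasing order. Let $X_1,X_2,\ldots$ be i.i.d. with law $P$, which is assumed not to be a Dirac mass. Put
$$N_y:=\sharp\{i\le n:\ X_i=y\},\qquad P_n:=\frac1n\sum_yN_y\delta_y,\qquad K_n:=\sharp\{y:\ N_y\ge1\}.$$
Take a Dirichlet process prior with mean measure $\alpha$ and concentration $M$. The posterior is the Dirichlet process with base measure $M\alpha+nP_n$ [14, Chapter 4], and $\Pi_n$ will denote a draw from it. We allow $M=0$, which gives the Bayesian bootstrap.

By the Durst–Dudley–Borisov theorem [10, §7.3], the class of all subsets of $\mathfrak X$ is $P$-Donsker if and only if
$$(DDB(P)):\qquad\sum_y\sqrt{p_y}<\infty .$$
Under $(DDB(P))$ and $(DDB(\alpha))$, Varron [19] proved that the posterior law of $\sqrt n(\Pi_n-P_n)$, indexed by that class, converges almost surely to the $P$-Brownian bridge. A total variation ball around $P_n$ with posterior probability $\gamma$ then contains $P$ with probability tending to $\gamma$. When $(DDB(P))$ fails, the bridge is unbounded and this argument is lost. The credible ball is still well defined, however, and it still shrinks.

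This suggests a question: *is the Durst–Dudley–Borisov condition what makes the credible ball a confidence ball?* Our answer is: *no, the exact condition is $j^2p_{(j)}\to0$, and the best possible correction of the radius gains precisely one further factor $\log j$*.

The mechanism is as follows. For every $P$, the sampling law of $\sqrt n\|P_n-P\|$ and the posterior law of $\sqrt n\|\Pi_n-P_n\|$ are asymptotically translates of one distribution. Condition $(DDB(P))$ decides whether the two translations stay bounded, but coverage depends only on their difference. An atom with expected count $\lambda=np_y\ge1$ contributes about $\sqrt{\lambda/n}$ to each translation, and only about $1/\sqrt{n\lambda}$ to the difference. Moreover, every atom contributes to the difference with the same sign, so the resulting condition is necessary as well as sufficient.

The closest earlier results are of two kinds. On the Bayesian side, besides [19], Boucheron and Gassiat [4] proved a Bernstein–von Mises theorem for truncated models of growing dimension, and Franssen and van der Vaart [12] treated Pitman–Yor posteriors over Donsker classes. On the frequentist side, Berend and Kontorovich [3] bounded $\mathbb E\|P_n-P\|$ from both sides for arbitrary $P$. Cohen, Kontorovich and Wolfer [6] then obtained fully empirical confidence radii that are optimal up to constant factors. Here the radius has to be located to within an additive $o(n^{-1/2})$, although it is itself of larger order than $n^{-1/2}$. To our knowledge, neither of the two thresholds above was known. Undercoverage caused by a shift between two laws of a loss was discovered in Gaussian models by Cox [7] and Freedman [13].

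Section 2 introduces the radii, the centerings and the limit variable. The results are in §3 and two applications in §4. Section 5 contains the proofs, except for one about the limit law, which is left to the Appendix.

## 2 The mathematical framework

The letters $c,C$ denote positive universal constants that may change from line to line. Numbered constants are universal and fixed.

### 2.1 The two radii

Fix $\gamma\in(0,1)$. The *credible radius* $R_n$ is the (smallest) $\gamma$-quantile of $\|\Pi_n-P_n\|$ given the data. The *oracle radius* $r_n=r_n(P)$ is the $\gamma$-quantile of $\|P_n-P\|$. Centering the balls at the posterior mean instead of $P_n$ would change all distances by at most $M/(M+n)$, and would affect none of our results.

The *coverage* of a data-dependent radius $\hat r_n$ is $\mathbb P(\|P_n-P\|\le\hat r_n)$. Coverage alone is too weak a criterion for arbitrary procedures, since a coin toss between the radii $0$ and $1$ can achieve any level. We therefore call $\hat r_n$ *calibrated at $P$* if
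$$\sqrt n\,(\hat r_n-r_n)\to0\quad\text{in probability.}$$

### 2.2 Definition of the centerings

Let $\xi_\lambda$ be Poisson with mean $\lambda$. Write $\mathcal T\phi(\lambda):=\mathbb E\,\phi(\xi_\lambda)$ and
$$\psi(\lambda):=\tfrac12\mathbb E|\xi_\lambda-\lambda|=\mathbb E(\lambda-\xi_\lambda)_+,\qquad h:=\psi-\mathcal T\psi .$$
The sum defining $\psi$ telescopes, which gives
$$\psi(\lambda)=\frac{\lambda^{k+1}e^{-\lambda}}{k!},\qquad k\le\lambda\le k+1,\quad k\in\mathbb N.\tag{1}$$
If $\Gamma_k$ is a standard gamma variable with integer shape $k$ (and $\Gamma_0=0$), then integrating $(x^ke^{-x})'=(k-x)x^{k-1}e^{-x}$ over $[0,k]$ gives
$$\tfrac12\mathbb E|\Gamma_k-k|=\psi(k).\tag{2}$$
Both identities are classical, see Diaconis and Zabell [9].

The definition shows that $\psi(\lambda)\le\lambda\wedge(\sqrt\lambda/2)$. By (1), $0\le\psi'(\lambda)\le\psi(\lambda)/\lambda$ off the integers. Hence $\psi$ is nondecreasing and
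$$|\psi(\lambda)-\psi(\lambda')|\le|\lambda-\lambda'|\wedge|\sqrt\lambda-\sqrt{\lambda'}|.\tag{3}$$
Stirling's bounds give
$$e^{-1/(12k)}\sqrt{k/2\pi}\le\psi(k)\le\sqrt{k/2\pi},\qquad k\ge1,\tag{4}$$
so that $\psi(\lambda)\sim\sqrt{\lambda/2\pi}$ at infinity. Now define
$$\theta_n(Q):=\frac1{\sqrt n}\sum_y\psi(nq_y),\qquad b_n:=\frac1{\sqrt n}\sum_yh(np_y),\qquad\kappa_n:=\sum_y(np_y\wedge1).$$
Dominated convergence shows that $\kappa_n=o(n)$.

The function $\psi$ has a convex kink at every positive integer, so Jensen's inequality does not directly give the sign of $h$. The following lemma determines both its sign and its size.

**Lemma 1.** *There is $\mathfrak c_0>0$ such that, for all $\lambda>0$,*
$$\mathfrak c_0\,(\lambda\wedge\lambda^{-1/2})\le h(\lambda)\le\lambda\wedge\lambda^{-1/2}.$$

**Proof**: We have $h(\lambda)\le\psi(\lambda)\le\lambda$. By monotonicity and (4),
$$\sqrt{2\pi}\,\psi(\lambda)\le\sqrt{\lambda+1}\le\sqrt\lambda+\tfrac12\lambda^{-1/2},\qquad\sqrt{2\pi}\,\psi(k)\ge\sqrt k-(k+1)^{-1/2}\quad(k\in\mathbb N).$$
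The inequality $\sqrt x\ge(3x-x^2)/2$, applied to $\xi_\lambda/\lambda$, yields $\mathbb E\sqrt{\xi_\lambda}\ge\sqrt\lambda-\frac12\lambda^{-1/2}$. Also
$$\mathbb E(\xi_\lambda+1)^{-1/2}\le\big(\mathbb E(\xi_\lambda+1)^{-1}\big)^{1/2}\le\lambda^{-1/2}.\tag{5}$$
Thus $\sqrt{2\pi}\,h(\lambda)\le2\lambda^{-1/2}$, which proves the upper bound.

For the lower bound, we first show that $\psi$ is strictly concave along the integers. Let $k\ge1$ and $x=1/k$. By (1) and Jensen's inequality,
$$\frac{\psi(k+1)}{\psi(k)}=\frac{(1+x)^{k+1}}e=\exp\Big(\frac1x\int_0^x\log(1+t)\,dt\Big)\le1+\frac x2 .$$
Moreover
$$\frac{\psi(k-1)}{\psi(k)}=e(1-x)^k\le\sqrt{1-x}\le1-\frac x2-\frac{x^2}8 .$$
The first inequality here is trivial for $k=1$. For $k\ge2$, after taking logarithms, it reads $\sum_{m\ge1}x^m/(m+1)\ge\sum_{m\ge1}x^m/(2m)$. Consequently
$$d_k:=2\psi(k)-\psi(k-1)-\psi(k+1)\ge\frac{\psi(k)}{8k^2}\ge ck^{-3/2}.$$

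The linear interpolant of $\psi$ at the integers is $\bar\psi(\lambda)=\psi(1)\lambda-\sum_{k\ge1}d_k(\lambda-k)_+$. On $(k,k+1)$ we have
$$\psi''(\lambda)=\psi(\lambda)\lambda^{-2}\big((k+1-\lambda)^2-(k+1)\big)\le0,$$
so $\psi\ge\bar\psi$. Since $\mathcal T\psi=\mathcal T\bar\psi$, we obtain
$$h(\lambda)\ge\sum_{k\ge1}d_k\big[\mathbb E(\xi_\lambda-k)_+-(\lambda-k)_+\big].$$
Each bracket is nonnegative by Jensen's inequality, and is positive when $k\ge\lambda$. Hence $h>0$ on $(0,\infty)$.

For large $\lambda$ and $\lambda\le k\le\lambda+\sqrt\lambda$, the bracket is at least $\sqrt\lambda\,\mathbb P(\xi_\lambda\ge\lambda+2\sqrt\lambda)\ge c\sqrt\lambda$, by the central limit theorem. Summing over those $k$ gives $h(\lambda)\ge c\lambda^{-1/2}$. Finally, $h$ is continuous and $h(\lambda)/\lambda\to1-1/e$ as $\lambda\to0$. $\Box$

### 2.3 Definition of the limit variable

Take independent standard normal variables $(Z_y)$ and represent the $P$-Brownian bridge at singletons as
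$$G_y:=\sqrt{p_y}\,Z_y-p_y\sum_x\sqrt{p_x}\,Z_x .$$
For finite $S\subset\mathfrak X$, set
$$\Lambda_P(S):=\sum_{y\in S}\Big(\tfrac12|G_y|-\sqrt{p_y/2\pi}\Big).$$
The mean of the $y$-th term is $\sqrt{p_y/2\pi}\,(\sqrt{1-p_y}-1)$, which is at most $p_y/2$ in absolute value. Next, $\frac12\sum_{y\in S}|G_y|$ is the maximum of the Gaussian variables $\frac12\sum_{y\in S}\pm G_y$, each of variance at most $P(S)/4$. By the Gaussian Poincaré inequality, its own variance is at most $P(S)/4$. Therefore
$$\mathbb E\,\Lambda_P(S)^2\le P(S).\tag{6}$$
It follows that $\Lambda_P(S)$ converges in $L^2$ as $S\uparrow\mathfrak X$. We call the limit $\Lambda_P$, and its distribution function $F_P$.

**Lemma 2.** *The function $F_P$ is continuous, and strictly increasing on $\{0<F_P<1\}$. If $(DDB(P))$ fails, then $F_P>0$ on $\mathbb R$.*

The proof is in the Appendix. We write $t_\gamma$ for the unique solution of $F_P(t_\gamma)=\gamma$.

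## 3 Results

### 3.1 A Bernstein–von Mises theorem up to a shift

**Theorem 1.** *The following hold for arbitrary $P$, $\alpha$ and $M$.*

1. *$\sqrt n\|P_n-P\|-\theta_n(P)$ converges in law to $\Lambda_P$.*
2. *For almost every data sequence, the posterior law of $\sqrt n\|\Pi_n-P_n\|-\theta_n(P_n)$ converges to that of $\Lambda_P$.*
3. *$\mathbb E\,|\theta_n(P)-\theta_n(P_n)-b_n|\le2\sqrt{\kappa_n/n}\to0$.*

*As a consequence,*
$$\sqrt n\,(r_n-R_n)=b_n+o_{\mathbb P}(1),\qquad\mathbb P\big(\|P_n-P\|\le R_n\big)=F_P(t_\gamma-b_n)+o(1).\tag{7}$$

**Remark**: Under $(DDB(P))$ we have $\theta_n(P)\to\sum_y\sqrt{p_y/2\pi}$. Adding this constant to $\Lambda_P$ gives $\frac12\sum_y|G_y|$, the limit found in [19]. Otherwise $\theta_n(P)\to\infty$ by Fatou's lemma. Limit laws for centered $L^1$ errors, and the use of Poissonization to obtain them, are well established in other settings, see [2, 8].

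### 3.2 A criterion for exact coverage

**Theorem 2.** *The coverage of $R_n$ always has upper limit at most $\gamma$. The following assertions are equivalent.*

- (a) *The coverage of $R_n$ tends to $\gamma$.*
- (b) *$R_n$ is calibrated at $P$.*
- (c) *$\sup_t\big|\mathbb P(\|\Pi_n-P_n\|\le t\mid X_1,\ldots,X_n)-\mathbb P(\|P_n-P\|\le t)\big|\to0$ in probability.*
- (d) *$j^2p_{(j)}\to0$ as $j\to\infty$.*
- (e) *$K_n/\sqrt n\to0$ in probability.*

*Furthermore, the coverage has lower limit $0$ if and only if $\sup_jj^2p_{(j)}=\infty$.*

**Remarks**:

1. A summable nonincreasing sequence is $o(1/j)$, so $(DDB(P))$ implies (d). The converse fails, for instance when $p_{(j)}$ is of order $1/(j^2\log j)$. Condition (e) expresses the criterion through an observable quantity.
2. The ratio $K_n/\sqrt n$ also appears in [12], where it measures a bias caused by the discount parameter of the Pitman–Yor prior. That bias vanishes for the Dirichlet process. The shift $b_n$ has another origin, since it is present even for $M=0$.

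### 3.3 A corrected radius

In view of (7), we need to estimate $b_n$. We smooth $h$ in the variable $\sqrt\lambda$ and then invert $\mathcal T$. Let
$$J(s):=\frac3{8\pi}\Big(\frac{\sin(s/4)}{s/4}\Big)^4$$
be Jackson's kernel, which is a probability density on $\mathbb R$. For $\omega\ge1$ put
$$H(t):=h(t^2),\qquad H_\omega(z):=\omega\int_{\mathbb R}J(\omega(z-t))H(t)\,dt .$$
The function $H_\omega$ is even and entire, so $f_\omega(z^2):=H_\omega(z)-H_\omega(0)$ defines an entire function $f_\omega$. Set
$$u_\omega(k):=\frac{d^k}{d\lambda^k}\big(e^\lambda f_\omega(\lambda)\big)\Big|_{\lambda=0},\qquad k\in\mathbb N .$$
Then $u_\omega(0)=0$ and $\mathcal Tu_\omega=f_\omega$. Finally, for $A>0$, let
$$\mathcal C_A:=\Big\{P:\ p_{(j)}\le A^2\,\frac{\log j}{j^2}\ \text{ for all }j\ge2\Big\}.$$

**Theorem 3.** *There are constants $\mathfrak C_1,\mathfrak C_2$ with the following property. For $n\ge8$ let $\omega_n:=\sqrt{(\log n)/2}$ and*
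$$\tilde R_n:=R_n+\frac1n\sum_yu_{\omega_n}(N_y)+\mathfrak C_1\frac{K_n}{n\sqrt{\log n}} .$$

1. *For every $P$, the coverage of $\tilde R_n$ has lower limit at least $\gamma$.*
2. *If $P\in\mathcal C_A$, then $\mathbb P\big(\sqrt n\,|\tilde R_n-r_n|\le\mathfrak C_2A\big)\to1$.*
3. *If $j^2p_{(j)}=o(\log j)$, then $\tilde R_n$ is calibrated at $P$ and its coverage tends to $\gamma$.*

### 3.4 An impossibility theorem

The set $\mathcal C_A$ is closed in total variation, so it is a complete metric space.

**Theorem 4.** *There is $\mathfrak c_1>0$ with the following property. Let $A>0$ and let $\hat r_n:\mathfrak X^n\to\mathbb R$ be arbitrary maps. Then, for all $P$ in a dense $G_\delta$ subset of $\mathcal C_A$,*
$$\limsup_n\mathbb P\big(\sqrt n(\hat r_n-r_n)>\mathfrak c_1A\big)+\limsup_n\mathbb P\big(\sqrt n(\hat r_n-r_n)<-\mathfrak c_1A\big)\ge1.\tag{8}$$
*In particular, $\hat r_n$ is not calibrated at such a $P$. If the first term of (8) is zero, then the coverage of $\hat r_n$ has lower limit at most $F_P(t_\gamma-\mathfrak c_1A)<\gamma$.*

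**Remarks**:

1. The failure occurs at fixed laws $P$, not depending on $n$, and for arbitrarily small $A$. Thus $o(\log j)$ cannot be replaced by $O(\log j)$ in Theorem 3, and the linear dependence on $A$ there is optimal.
2. Theorem 4 covers the credible radii of every prior. It also shows that no estimator of the law of $\|P_n-P\|$ is consistent in Kolmogorov distance throughout $\mathcal C_A$. Indeed, by Theorem 1 and Lemma 2, the $\gamma$-quantile of such an estimator would be calibrated.
3. Theorems 3 and 4 follow a known strategy for nonsmooth functionals: estimate a smooth approximation without bias, and prove optimality with two priors having matching moments. It is due to Lepski, Nemirovski and Spokoiny [17] and Cai and Low [5], and was developed for discrete distributions in [16, 20]. We use band-limited functions in place of polynomials. Baire category arguments for resampling methods appear in Putter and van Zwet [18].

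## 4 Applications

### 4.1 Tails of Zipf type

By Lemma 1, the constant $I:=\int_0^\infty h(t^{-2})\,dt$ is positive and finite.

**Corollary 1.** *Suppose that $p_{(j)}\sim\tau^2j^{-s}(\log j)^a$, with $\tau>0$, $s>1$ and $a\in\mathbb R$. Then the coverage of $R_n$ converges to*
$$\begin{cases}\gamma&\text{if }s>2,\text{ or if }s=2\text{ and }a<0,\\ F_P(t_\gamma-\tau I)\in(0,\gamma)&\text{if }s=2\text{ and }a=0,\\ 0&\text{if }s<2,\text{ or if }s=2\text{ and }a>0.\end{cases}$$

For $s=2$ there are therefore three distinct ranges. The Bernstein–von Mises theorem of [19] applies for $a<-2$. The credible ball has exact coverage for $a<0$. The corrected ball has exact coverage for $a<1$, including the range $0<a<1$ where the coverage of the credible ball tends to zero.

### 4.2 Efron's bootstrap

Let $P_n^*$ be the empirical measure of $n$ independent draws from $P_n$.

**Corollary 2.** *Theorems 1, 2 and 3 and Corollary 1 remain true with $P_n^*$ in place of $\Pi_n$. In particular, the bootstrap estimates the law of $\|P_n-P\|$ consistently in Kolmogorov distance if and only if $j^2p_{(j)}\to0$.*

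By the theorem of Giné and Zinn [15], the bootstrap *process* indexed by all subsets converges to a tight Gaussian limit only under $(DDB(P))$. Corollary 2 says exactly how much longer the bootstrap remains valid for its *norm*. Another example of a valid bootstrap without convergence of the process is given in [11]. General conditions for bootstrapping centered statistics are given in [1]. In our problem the centered statistic is always bootstrapped consistently, and the centering is the only obstruction.

## 5 Proofs

### 5.1 Proof of Theorem 1

We use two lemmas. The first treats the sampling law and the posterior law together.

**Lemma 3.** *Let $Q_n$ be deterministic probability measures, with masses $q_{n,y}$, such that $\|Q_n-P\|\to0$. Let $Q_n^*$ be either*

- (A) *the empirical measure of $n$ independent draws from $Q_n$, or*
- (B) *a Dirichlet process with base measure $nQ_n$, the $nq_{n,y}$ being integers.*

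*Then $\sqrt n\|Q_n^*-Q_n\|-\theta_n(Q_n)$ converges in law to $\Lambda_P$.*

**Proof**: In both cases there are independent variables $W_y$, with mean and variance $nq_{n,y}$, such that
$$\tfrac12\mathbb E|W_y-nq_{n,y}|=\psi(nq_{n,y}),\qquad\mathbb E\,|nQ_n^*(\{y\})-W_y|\le\sqrt n\,q_{n,y}.\tag{9}$$
In case (A), extend the draws to an infinite sequence and let $W_y$ count the occurrences of $y$ among the first $\xi_n$ draws, with $\xi_n$ independent of them. The second expectation in (9) equals $q_{n,y}\mathbb E|\xi_n-n|$.

In case (B), write $Q_n^*(\{y\})=W_y/W$, where the $W_y$ are independent gamma variables with shapes $nq_{n,y}$ and $W=\sum_yW_y$. The first identity in (9) is (2). Since $W_y/W$ is independent of $W$, the second expectation equals $q_{n,y}\mathbb E|W-n|$.

For $S\subset\mathfrak X$ put
$$L_n(S):=\frac1{\sqrt n}\sum_{y\in S}\Big(\frac n2\,|Q_n^*(\{y\})-q_{n,y}|-\psi(nq_{n,y})\Big).$$
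Replacing $nQ_n^*(\{y\})$ by $W_y$ changes $L_n(S)$ by at most $Q_n(S)/2$ in $L^1$. The resulting sum has independent centered terms and variance at most $Q_n(S)/4$. Hence
$$\mathbb E|L_n(S)|\le\sqrt{Q_n(S)}.\tag{10}$$

For finite $S$, the vector $\big(\sqrt n(Q_n^*(\{y\})-q_{n,y})\big)_{y\in S}$ converges in law to $(G_y)_{y\in S}$. In case (A) this is Lindeberg's theorem. In case (B) it follows from the central limit theorem for gamma variables and the identity
$$\sqrt n\Big(\frac{W_y}W-q_{n,y}\Big)=\frac nW\cdot\frac{(W_y-nq_{n,y})-q_{n,y}(W-n)}{\sqrt n}.$$
Moreover $\psi(nq_{n,y})/\sqrt n\to\sqrt{p_y/2\pi}$, by (3) and (4). Thus $L_n(S)$ converges in law to $\Lambda_P(S)$. By (6) and (10), for every bounded 1-Lipschitz function $\varphi$,
$$\limsup_n\big|\mathbb E\varphi(L_n(\mathfrak X))-\mathbb E\varphi(\Lambda_P)\big|\le2\sqrt{P(S^c)}.$$
Let $S\uparrow\mathfrak X$ to conclude. $\Box$

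**Lemma 4.** *Let $\phi:\mathbb N\to\mathbb R$ satisfy $\phi(0)=0$ and $|\phi(k)-\phi(l)|\le L|\sqrt k-\sqrt l|$ for all $k,l$. Then*
$$\mathbb E\,\Big|\sum_y\phi(N_y)-\sum_y\mathcal T\phi(np_y)\Big|\le2L\sqrt{\kappa_n}.$$

**Proof**: We may take $L=1$. Let $N_{m,y}$ be the count of $y$ among $X_1,\ldots,X_m$, and let $W_y:=N_{\xi_n,y}$ with $\xi_n$ independent of the data. The $W_y$ are independent Poisson variables with means $np_y$. Writing a variance as half the mean squared difference of two independent copies, we get
$$\operatorname{Var}\phi(\xi_\lambda)\le\operatorname{Var}\sqrt{\xi_\lambda}\le\mathbb E\xi_\lambda\wedge\mathbb E(\sqrt{\xi_\lambda}-\sqrt\lambda)^2\le\lambda\wedge1 .$$
Hence $\sum_y\phi(W_y)$ has mean $\sum_y\mathcal T\phi(np_y)$ and variance at most $\kappa_n$.

Now put $v(m):=\mathbb E\sum_y\sqrt{N_{m,y}}$. The increments
$$v(m+1)-v(m)=\sum_yp_y\,\mathbb E\big(\sqrt{N_{m,y}+1}-\sqrt{N_{m,y}}\big)$$
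are nonnegative and nonincreasing, and $v(0)=0$. Therefore $|v(m)-v(n)|\le|m-n|\,v(n)/n$. By the Cauchy–Schwarz inequality, $v(n)\le\sqrt{n\,\mathbb EK_n}\le\sqrt{n\kappa_n}$. Since all counts are monotone in $m$,
$$\mathbb E\sum_y|\phi(W_y)-\phi(N_y)|\le\mathbb E|v(\xi_n)-v(n)|\le\sqrt{\kappa_n}.\qquad\Box$$

Assertion 1 of Theorem 1 is case (A) of Lemma 3 with $Q_n=P$.

For assertion 2, note that $\|P_n-P\|\to0$ almost surely, by the strong law and Scheffé's lemma. The gamma representation gives $\Pi_n=V_nD+(1-V_n)B_n$, where $D$ is a draw from the prior, $B_n$ is a Dirichlet process with base measure $nP_n$, and $V_n$ is $Beta(M,n)$ (with $V_n=0$ if $M=0$). The posterior mean of $\sqrt n\|\Pi_n-B_n\|$ is thus at most $M/\sqrt n$, and case (B) with $Q_n=P_n$ applies.

Assertion 3 is Lemma 4 with $\phi=\psi$, which is allowed by (3).

By Lemma 2 the quantiles converge:
$$\sqrt n\,r_n=\theta_n(P)+t_\gamma+o(1),\qquad\sqrt n\,R_n=\theta_n(P_n)+t_\gamma+o(1)\quad\text{almost surely.}\tag{11}$$
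Together with assertion 3, this gives the first part of (7). Since $F_P$ is continuous, the theorems of Slutsky and Pólya show that, for any random variables $e_n\to0$ in probability,
$$\sup_{x\in\mathbb R}\Big|\mathbb P\big(\sqrt n\|P_n-P\|\le\sqrt n\,r_n+x+e_n\big)-F_P(t_\gamma+x)\Big|\to0.\tag{12}$$
Taking $x=-b_n$ gives the second part of (7). $\Box$

### 5.2 Proof of Theorem 2

**Lemma 5.** *Let $\tau:=\limsup_jj\sqrt{p_{(j)}}\in[0,\infty]$. Then*
$$c\,\tau\le\limsup_nb_n\le\limsup_n\frac{\kappa_n}{\sqrt n}\le2\tau .$$

**Proof**: The middle inequality follows from $h(\lambda)\le\lambda\wedge1$. For every integer $m$ we have
$$\kappa_n\le m+n\sum_{j>m}p_{(j)}.\tag{13}$$
If $\tau<A<\infty$, the choice $m=\lceil A\sqrt n\rceil$ gives $\kappa_n\le2A\sqrt n+1$ for large $n$. This proves the last inequality.

For the first one, we may assume that $P$ has infinite support and that $\limsup b_n<\beta<\infty$. If $2^{-i}\le p_y<2^{-i+1}$, then $h(2^ip_y)\ge\mathfrak c_0/\sqrt2$. Since $h\ge0$ and $b_{2^i}\le\beta$ for large $i$, there are then at most $C\beta2^{i/2}$ such points $y$. Summing a geometric series, we get
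$$\sharp\{y:\ p_y\ge2^{-i}\}\le C\beta2^{i/2}\quad\text{for large }i.$$
Given a large $j$, choose $i$ with $2^{-i}\le p_{(j)}<2^{-i+1}$. Then $j\le C\beta2^{i/2}$, so $j\sqrt{p_{(j)}}\le C\beta$. $\Box$

Since $b_n\ge0$, the first claim of Theorem 2 follows from (7). By (7) and Lemma 2, each of (a) and (b) is equivalent to $b_n\to0$. The same is true of (c), because by Theorem 1 the supremum in (c) equals
$$\sup_t|F_P(t+b_n)-F_P(t)|+o_{\mathbb P}(1).$$
By Lemma 5, $b_n\to0$ is equivalent to (d), and also to $\kappa_n/\sqrt n\to0$. Lemma 4 with $\phi(k)=\mathbf 1_{\{k\ge1\}}$ gives
$$K_n=\bar K_n+o_{\mathbb P}(\sqrt n),\qquad\text{where }\bar K_n:=\sum_y(1-e^{-np_y})\in[\kappa_n/2,\kappa_n].\tag{14}$$
This proves the equivalence with (e).

If $\tau=\infty$, then $b_n$ is unbounded, and the coverage has lower limit $0$ by (7). If $0<\tau<\infty$, then $b_n$ is bounded and $(DDB(P))$ fails, so the lower limit is positive by Lemma 2. If $\tau=0$, it equals $\gamma$. $\Box$

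### 5.3 Proof of Theorem 3

**Lemma 6.** *There is $\mathfrak C_0$ such that, for all $\omega\ge1$, $\lambda\ge0$ and $k,l\in\mathbb N$,*
$$|f_\omega(\lambda)-h(\lambda)|\le\mathfrak C_0\,\frac{\lambda\wedge1}\omega,\qquad|u_\omega(k)-u_\omega(l)|\le\mathfrak C_0\,e^{\omega^2/4}\,|\sqrt k-\sqrt l| .$$

**Proof**: By (3) and (5), both $\psi'(\lambda)$ and $(\mathcal T\psi)'(\lambda)=\mathbb E[\psi(\xi_\lambda+1)-\psi(\xi_\lambda)]$ lie in $[0,\lambda^{-1/2}]$. Hence $H$ is 2-Lipschitz. It is bounded by $1$ by Lemma 1, and it is $C^\infty$ on $(-1,1)$ by (1). The kernel satisfies
$$|J(s+iv)|\le Ce^{|v|}(1+|s|)^{-4},\qquad s,v\in\mathbb R,\tag{15}$$
and Cauchy's formula gives the same bound for $J'$ and $J''$.

*First inequality.* Put $\Delta:=H_\omega-H$ on $\mathbb R$. Since $H(0)=0$, we have $f_\omega(t^2)-h(t^2)=\Delta(t)-\Delta(0)$. The Lipschitz property gives $|\Delta|\le2\omega^{-1}\int|s|J(s)\,ds$, which settles the case $\lambda\ge1/4$.

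Next write $H=H^{(1)}+H^{(2)}$, where $H^{(1)}$ is a fixed smooth function with compact support, and $H^{(2)}$ is bounded and vanishes on $[-3/4,3/4]$. For $|t|\le1/2$,
$$\Delta''(t)=\int\big[(H^{(1)})''(t-s/\omega)-(H^{(1)})''(t)\big]J(s)\,ds+\omega^2\int_{|s|\ge\omega/4}H^{(2)}(t-s/\omega)J''(s)\,ds .$$
Both terms are at most $C/\omega$ in absolute value. As $\Delta$ is even, $\Delta'(0)=0$, so $|\Delta(t)-\Delta(0)|\le Ct^2/\omega$. This settles the case $\lambda\le1/4$.

*Second inequality.* The difference $u_\omega(k+1)-u_\omega(k)$ is the $k$-th derivative of $e^\lambda f_\omega'(\lambda)$ at $0$. Also
$$2zf_\omega'(z^2)=H_\omega'(z)=\omega\int J(\omega(z-t))H'(t)\,dt,$$
so (15) gives $|f_\omega'(z^2)|\le C|z|^{-1}e^{\omega|\operatorname{Im}z|}$.

Let $k\ge1$, $\lambda=ke^{i\vartheta}$ with $|\vartheta|\le\pi$, and $s:=\sqrt k\,|\sin(\vartheta/2)|$. Then $|e^\lambda|=e^{k-2s^2}$ and $|f_\omega'(\lambda)|\le Ck^{-1/2}e^{\omega s}$. Moreover
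$$\omega s-2s^2\le\frac{\omega^2}4-s^2\le\frac{\omega^2}4-\frac{k\vartheta^2}{\pi^2}.$$
Cauchy's formula on the circle $|\lambda|=k$ and Stirling's bound now yield
$$|u_\omega(k+1)-u_\omega(k)|\le C\,\frac{k!\,e^k}{k^{k+1/2}}\,e^{\omega^2/4}\int_{-\pi}^{\pi}e^{-k\vartheta^2/\pi^2}d\vartheta\le\frac{Ce^{\omega^2/4}}{\sqrt k}.$$
For $k=0$, the maximum principle on the unit disc gives $|f_\omega'(0)|\le Ce^\omega\le Ce^{1+\omega^2/4}$. Summing these increments finishes the proof. $\Box$

Put $x_n:=\kappa_n/\sqrt{n\log n}$. By Lemma 6,
$$\Big|\frac1{\sqrt n}\sum_yf_{\omega_n}(np_y)-b_n\Big|\le\sqrt2\,\mathfrak C_0x_n .$$
Since $e^{\omega_n^2/4}=n^{1/8}$, Lemmas 4 and 6 give
$$\frac1{\sqrt n}\,\mathbb E\Big|\sum_yu_{\omega_n}(N_y)-\sum_yf_{\omega_n}(np_y)\Big|\le2\mathfrak C_0n^{-3/8}\sqrt{\kappa_n}=2\mathfrak C_0\frac{(\log n)^{1/4}}{n^{1/8}}\sqrt{x_n}=o(1+x_n).$$
Choose $\mathfrak C_1:=2\sqrt2\,\mathfrak C_0+2$. Combining these two bounds with (7) and (14), we find that
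$$\sqrt n(\tilde R_n-r_n)=x_n'+o_{\mathbb P}(1+x_n),$$
where $x_n'$ is deterministic and $x_n\le x_n'\le(\mathfrak C_1+\sqrt2\,\mathfrak C_0)x_n$. Hence, for every $P$ and every $\varepsilon\in(0,1)$,
$$\mathbb P\big(-\varepsilon\le\sqrt n(\tilde R_n-r_n)\le\varepsilon+2\mathfrak C_1x_n\big)\to1.\tag{16}$$
Assertion 1 follows from (12) and (16).

Now suppose that $p_{(j)}\le A^2j^{-2}\log j$ for all large $j$. With $m=\lceil A\sqrt{n\log n}\rceil$, inequality (13) gives $\kappa_n\le m+nA^2(1+\log m)/m$ for large $n$. Thus $\limsup x_n\le3A/2$, and (16) proves assertion 2 with $\mathfrak C_2:=4\mathfrak C_1$. If $j^2p_{(j)}=o(\log j)$, the same argument applies to every $A>0$, so $x_n\to0$. Assertion 3 then follows from (16) and (12). $\Box$

### 5.4 Proof of Theorem 4

#### 5.4.1 Two preliminary results

The obstruction is the kink of $\psi$ at $1$. We first build two mixing laws near $1$ that give different means to $\psi$, but that Poisson counts can hardly distinguish.

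**Lemma 7.** *There are a constant $\sigma>0$ and, for each $\omega\ge1$, probability measures $\nu_\omega^+,\nu_\omega^-$ on $[0,\infty)$ with the following properties.*

1. *They have a common mean $\bar\lambda_\omega$, which tends to $1$ as $\omega\to\infty$, and their second moments are at most $C$.*
2. *$\omega\big(\int\psi\,d\nu_\omega^+-\int\psi\,d\nu_\omega^-\big)\to\sigma$ as $\omega\to\infty$.*
3. *The two mixtures $\int\mathrm{Poisson}(2\lambda)\,d\nu_\omega^\pm(\lambda)$ are within $C\omega e^{-\omega^2/32}$ of each other in total variation.*

**Proof**: Fix an even, smooth, nonzero function $g\ge0$ supported in $\{1\le|x|\le2\}$, and put
$$\eta(s):=-\int g(x)e^{isx}dx .$$
This is a real, even Schwartz function. All its moments vanish, because $g$ vanishes near $0$. Scale $g$ so that $\int|\eta|=2$. The positive and negative parts $\eta_\pm$ are then probability densities. Let $\nu_\omega^\pm$ be the image of $\eta_\pm(s)\,ds$ under $s\mapsto(1+s/\omega)^2$. Property 1 is immediate.

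By (1) and (3), the map $t\mapsto\psi(t^2)$ is 1-Lipschitz on $\mathbb R$, with left derivative $0$ and right derivative $2/e$ at $t=1$. Dominated convergence gives
$$\omega\int\big[\psi((1+s/\omega)^2)-\psi(1)\big]\eta(s)\,ds\to\frac1e\int|s|\,\eta(s)\,ds=:\sigma .$$
From $|s|=\pi^{-1}\int(1-\cos sx)x^{-2}dx$ and Fourier inversion, we get $\sigma=\frac2e\int g(x)x^{-2}dx>0$. This is property 2.

Let $\rho_k$ be the difference between the masses that the two mixtures give to $k$. For $|z|=1$, $z\ne1$, put $w:=2(1-z)$. Then $\operatorname{Re}w>0$ and $\operatorname{Re}(1/w)=1/4$. A Gaussian integration gives
$$\sum_k\rho_kz^k=\int e^{-w(1+s/\omega)^2}\eta(s)\,ds=-\omega\sqrt{\frac\pi w}\int g(x)\,e^{-i\omega x}\,e^{-\omega^2x^2/(4w)}dx .$$
The modulus of the right side is at most $C\omega|1-z|^{-1/2}e^{-\omega^2/16}$. Integrating over the unit circle, we obtain $|\rho_k|\le C\omega e^{-\omega^2/16}$ for all $k$. By Markov's inequality, $\sum_{k>L}|\rho_k|\le C/L$. The choice $L=e^{\omega^2/32}$ proves property 3. $\Box$

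The next lemma attaches this construction to any finitely supported element of $\mathcal C_A$. From now on, $a:=\sigma A/60$.

**Lemma 8.** *Let $Q\in\mathcal C_A$ have finite support. For large $n$ there are random probability measures $Q_n^\pm$ and numbers $\vartheta_n^\pm$ such that:*

1. *$Q_n^\pm\in\mathcal C_A$ with probability tending to one, and $\|Q_n^\pm-Q\|\to0$ in probability;*
2. *$\theta_n(Q_n^\pm)-\vartheta_n^\pm\to0$ in probability, and $\vartheta_n^+-\vartheta_n^-\to4a$;*
3. *the total variation distance between the two laws $\mathbb M_n^\pm:=\mathbb E\big[(Q_n^\pm)^{\otimes n}\big]$ on $\mathfrak X^n$ tends to $0$.*

**Proof**: Take
$$\omega:=5\sqrt{\log n},\qquad m:=\Big\lfloor\frac A3\sqrt{n\log n}\Big\rfloor .$$
Choose a set $B$ of $m$ points outside the support of $Q$, and let $(\lambda_y)_{y\in B}$ be i.i.d. with law $\nu_\omega^\pm$. Define
$$\mu^\pm:=(n-m\bar\lambda_\omega)\,Q+\sum_{y\in B}\lambda_y\delta_y,\qquad Q_n^\pm:=\frac{\mu^\pm}{\mu^\pm(\mathfrak X)} .$$
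By Chebyshev's inequality, $\mu^\pm(\mathfrak X)-n=\mu^\pm(B)-m\bar\lambda_\omega=O_{\mathbb P}(\sqrt m)$.

*Property 1.* With probability tending to one, $\|Q_n^\pm-Q\|=Q_n^\pm(B)\le2m/n$. We work on this event, with $n$ large. Let $\ell$ be the size of the support of $Q$. The $\ell$ largest masses of $Q_n^\pm$ are those of $Q$, multiplied by $1-Q_n^\pm(B)$. For $1\le j\le m$, the mass of rank $\ell+j$ is at most $2m/(nj)$, and all later masses are zero. Since
$$\frac{2m}n\,\max_{1\le j\le m}\frac{(\ell+j)^2}{j\log(\ell+j)}\sim\frac{2m^2}{n\log m}\to\frac49A^2,$$
we conclude that $Q_n^\pm\in\mathcal C_A$.

*Property 2.* We have $\sum_y|nQ_n^\pm(\{y\})-\mu^\pm(\{y\})|=|n-\mu^\pm(\mathfrak X)|$. By (3) and Chebyshev's inequality, it follows that $\theta_n(Q_n^\pm)=\vartheta_n^\pm+O_{\mathbb P}(\sqrt{m/n})$, where
$$\vartheta_n^\pm:=\frac1{\sqrt n}\Big(\sum_y\psi\big((n-m\bar\lambda_\omega)q_y\big)+m\int\psi\,d\nu_\omega^\pm\Big).$$
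By Lemma 7, $\vartheta_n^+-\vartheta_n^-\sim m\sigma/(\omega\sqrt n)\to\sigma A/15=4a$.

*Property 3.* Given $\mu^\pm$, draw an infinite i.i.d. sequence from $Q_n^\pm$ and keep its first $N$ terms, where $N$ is an independent Poisson variable with mean $2\mu^\pm(\mathfrak X)$. Given $\mu^\pm$, the counts are independent Poisson variables with means $2\mu^\pm(\{y\})$.

The two unconditional laws of the counts are therefore product measures, and their factors agree outside $B$. By Lemma 7, their total variation distance is at most
$$Cm\omega e^{-\omega^2/32}=Cm\omega\,n^{-25/32}\to0 .$$
Given the counts, the retained sequence is a uniformly random arrangement, under either sign. Hence the same bound holds for the laws of that sequence. Since $\mathbb P(N\ge n)\to1$, the distance between the laws of the first $n$ draws also tends to $0$. $\Box$

#### 5.4.2 Use of Baire's theorem

Define the statistic
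$$\hat\theta_n:=\sqrt n(\hat r_n-R_n)+\theta_n(P_n).$$
By (11), under every $P$ that is not a Dirac mass,
$$\hat\theta_n-\theta_n(P)=\sqrt n(\hat r_n-r_n)+o(1)\quad\text{almost surely.}\tag{17}$$
Put
$$e_n^+(P):=P^{\otimes n}\big(\hat\theta_n-\theta_n(P)>a\big),\qquad e_n^-(P):=P^{\otimes n}\big(\hat\theta_n-\theta_n(P)<-a\big).$$
For fixed $n$, both functions are lower semicontinuous in $P$, because $P\mapsto P^{\otimes n}$ is continuous in total variation and $\theta_n$ is continuous by (3). Hence, for positive rationals $s,t$ with $s+t<1$ and for $n_0\ge1$, the set
$$U_{s,t,n_0}:=\big\{P\in\mathcal C_A:\ e_n^+(P)>s\ \text{ or }\ e_n^-(P)>t\ \text{ for some }n\ge n_0\big\}$$
is open in $\mathcal C_A$.

We claim that it is dense. Finitely supported laws are dense in $\mathcal C_A$: keep finitely many of the largest atoms and give the remaining mass to the largest one. So if the claim fails, some finitely supported $Q\in\mathcal C_A$ has a neighborhood in $\mathcal C_A$ on which $e_n^+\le s$ and $e_n^-\le t$ for all $n\ge n_0$.

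Apply Lemma 8 to this $Q$, and let $E_n:=\{\hat\theta_n>(\vartheta_n^++\vartheta_n^-)/2\}$. With probability tending to one, $Q_n^\pm$ belongs to the neighborhood and
$$\theta_n(Q_n^-)+a<\frac{\vartheta_n^++\vartheta_n^-}2<\theta_n(Q_n^+)-a .$$
Therefore $\mathbb M_n^-(E_n)\le s+o(1)$ and $\mathbb M_n^+(E_n^c)\le t+o(1)$. Property 3 of Lemma 8 then gives $1\le s+t$, a contradiction. This proves the claim.

The Dirac masses form a closed, nowhere dense subset of $\mathcal C_A$. By Baire's theorem, the other laws that belong to every $U_{s,t,n_0}$ form a dense $G_\delta$ set. For such a law,
$$\limsup_ne_n^+(P)+\limsup_ne_n^-(P)\ge1,$$
since otherwise we could choose $s$ and $t$ larger than the respective upper limits. By (17), this implies (8) with $\mathfrak c_1:=\sigma/120$.

If the first term of (8) vanishes, then $\mathbb P(\sqrt n(\hat r_n-r_n)<-\mathfrak c_1A)\to1$ along a subsequence, and (12) gives the bound on the coverage. $\Box$

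### 5.5 Proof of Corollary 1

The first case is contained in Theorem 2.

If $s=2$ and $a=0$, write $b_n=\int_0^\infty h\big(np_{(\lceil t\sqrt n\rceil)}\big)\,dt$. The integrand tends to $h(\tau^2/t^2)$ and is bounded by $1\wedge\big(t^{-2}\sup_jj^2p_{(j)}\big)$. Hence $b_n\to\tau I$, and we conclude by (7) and Lemma 2.

In the last case $j^2p_{(j)}\to\infty$. Let $j_n$ be the largest $j$ with $np_{(j)}\ge1$. For large $n$, regular variation gives $2^{-s-1}\le np_{(j)}\le1$ whenever $j_n<j\le2j_n$. By Lemma 1,
$$b_n\ge\mathfrak c_02^{-s-1}\frac{j_n}{\sqrt n}\ge\mathfrak c_02^{-s-1}j_n\sqrt{p_{(j_n+1)}}\to\infty,$$
so the coverage tends to $0$ by (7). $\Box$

### 5.6 Proof of Corollary 2

The proofs above use the posterior only through assertion 2 of Theorem 1. For $P_n^*$, that assertion is case (A) of Lemma 3, applied with $Q_n=P_n$ along almost every data sequence. $\Box$

## 6 Appendix: proof of Lemma 2

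*Continuity.* For $y$ in the support of $P$ we have $G_y\ne0$ almost surely. On the other hand, $\sum_{y\in S}G_y\to0$ in $L^2$ as $S\uparrow\mathfrak X$, hence almost surely along a subsequence. So almost surely there are two support points $x,x'$ with $G_xG_{x'}<0$. It thus suffices to show that $\mathbb P(\Lambda_P=t,\ G_xG_{x'}<0)=0$ for fixed $x,x',t$.

Put
$$U:=\frac{p_{x'}G_x-p_xG_{x'}}{p_x+p_{x'}},\qquad V:=G_x+G_{x'}.$$
The Gaussian variable $U$ is nondegenerate. It is uncorrelated with $V$ and with every $G_y$, $y\notin\{x,x'\}$, hence independent of that family. When $G_xG_{x'}<0$,
$$|G_x|+|G_{x'}|=\Big|2U+\frac{p_x-p_{x'}}{p_x+p_{x'}}V\Big| .$$
Conditionally on the family, the event under study therefore confines $U$ to at most two values, and so it has probability zero.

*Strict monotonicity.* For finite $S$, the variable $\Lambda_P(S)$ is a convex function of a finite-dimensional standard Gaussian vector. By Prékopa's theorem (marginals of log-concave functions are log-concave), its distribution function is log-concave. As $F_P$ is continuous, it is the pointwise limit of these functions, so it is log-concave too. If $F_P$ were equal to some $v\in(0,1)$ on an interval, concavity of $\log F_P$ would force $F_P\le v$ everywhere to the right. This is impossible.

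*Positivity.* For finite $S$, the triangle inequality in the definition of $G_y$ gives
$$\Lambda_P\le\sum_{y\in S}\sqrt{p_y}\,|Z_y|-\sum_{y\in S}\sqrt{p_y/2\pi}+Y,$$
where
$$Y:=\sum_{y\notin S}\sqrt{p_y}\Big(\frac{|Z_y|}2-\frac1{\sqrt{2\pi}}\Big)+\frac12\Big|\sum_{y\notin S}\sqrt{p_y}\,Z_y\Big| .$$
The variable $Y$ is independent of $(Z_y)_{y\in S}$, and $\mathbb E|Y|\le1$. Hence the event $\{Y\le2,\ \sum_{y\in S}\sqrt{p_y}|Z_y|\le1\}$ has positive probability, and so
$$F_P\Big(3-\sum_{y\in S}\sqrt{p_y/2\pi}\Big)>0 .$$
If $(DDB(P))$ fails, the argument of $F_P$ tends to $-\infty$ as $S\uparrow\mathfrak X$. $\Box$
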